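# Predictive Regret Matching⁺: Who Pays for Instability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive Regret Matching⁺ (PRM⁺) can be unstable. Farina, Grand-Clément, Kroer, Lee and Luo observed that an unstable player has small regret while its opponent may suffer, and the known remedies modify the algorithm. We ask whether the damage can ever return to the player who causes it. We first prove that unmodified PRM⁺ satisfies an RVU-type bound on suffixes of the play. It follows that PRM⁺ has constant regret in every symmetric game, and that it solves every matrix game at rate $O(1/T)$ once the game is symmetrized. In an arbitrary game, some player has regret $O(\sqrt{\log T})$ at every time $T$. We then determine the cost of restarting. With a constant step size, Stable PRM⁺ has constant individual regret in two-player zero-sum games, improving the known $O(T^{1/4})$ bound. In general smooth games, its optimally tuned regret is $\Theta(T^{1/4})$, and so is its social regret.

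## 1 Introduction

Regret Matching⁺ (RM⁺) [3] and its predictive version PRM⁺ [2] are the standard local learners in large-scale game solving. They have no step size, and rescaling the payoffs does not change their iterates. Their general regret guarantee is only $O(\sqrt T)$, whereas optimistic mirror descent has constant social regret in self-play [4, 5].

Farina et al. [1] traced this gap to instability. PRM⁺ plays a normalized regret vector, so its strategy can jump when that vector is short. A short vector also certifies small regret, so the jumps cost the player nothing directly. They can hurt the opponent: in a $3\times3$ game, the experiments of [1] show one player with regret near zero and the other with regret close to $\sqrt T$. Two repairs were proposed there. Removing a neighborhood of the origin (Smooth PRM⁺) gives constant social regret. Restarting (Stable PRM⁺) gives $O(T^{1/4})$ individual regret, and no better bound on its social regret was obtained.

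Later work reached the rate $O(1/T)$ in zero-sum games without a step size. One approach forbids the regret vector to shrink [6, 7]. Another halves the prediction and alternates the updates [8]. Both change the update rule, and the analyses in [6, 8] involve the size of the first nonzero regret vector.

We instead ask who bears the cost of instability. A player's jumps move its opponents, and their movement changes its own utilities. Can this feedback hurt the player? Can all players be victims at once? Our **main contributions** are as follows.

1. We prove an adversarial regret bound for unmodified PRM⁺ in which the learner's own movement offsets its prediction errors (Theorem 3.1). It gives regret at most $9nd$ in every symmetric game with $n$ players and $d$ actions, and the factor $d$ is tight over smooth games (Theorems 4.1 and 4.2). After a classical symmetrization, PRM⁺ solves every $d_1\times d_2$ matrix game at rate $O((d_1+d_2)/T)$, uniformly over matrices with bounded entries (Theorem 4.3). We know of no earlier bound below $\sqrt T$ for unmodified PRM⁺ in these settings.

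2. Without symmetry, the players cannot all be victims. At every time some player has regret $O(\sqrt{\log T})$. In two-player zero-sum games the bound is $O(1)$ (Theorem 5.1).

3. A restart is itself a jump, and we determine who pays for it. In two-player zero-sum games nobody does: Stable PRM⁺ converges at rate $O(1/T)$, where $O(T^{-3/4})$ was known (Theorem 6.1). In general smooth games a bystander can pay. The exponent $1/4$ of [1] is then tight, and constant social regret is impossible (Theorem 6.2).

Several of our tools have precedents. The norm of the regret vector is interpreted as an inverse step size in [6]. Splitting a run according to whether the step size is small is common for adaptive methods [14]. The fact that an RM⁺ update improves the current payoff goes back to [12], and [8, 13] relate these improvements to norm growth in alternating play and in potential games. Symmetric self-play of other algorithms is studied in [15], and the harm that fast oscillations do to optimistic learners in [16]. Other learning rules achieve constant regret in all finite games [17, 18]. Our subject is the behavior of PRM⁺ and Stable PRM⁺ as originally defined.

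## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\Delta^d$ for the simplex in $\mathbb R^d$, $\mathbf 1$ for the all-ones vector, and $[\cdot]^+$ for the positive part. For $z\ge0$ let $g(z)=z/\|z\|_1$, with $g(0)$ uniform. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Regret.** In round $t$ a learner plays $x^t\in\Delta^d$ and observes a utility vector $u^t$. We set
$$r^t=u^t-\langle u^t,x^t\rangle\mathbf 1,\qquad \mathrm{Reg}^T=\max_{x}\sum_{t=1}^T\langle r^t,x\rangle .$$

**Games.** There are $n\ge2$ players, and player $i$ has $d_i\le d$ actions. Its utility vector $u_i(x_{-i})$ depends on the other players' strategies, and $r_i(x)=u_i-\langle u_i,x_i\rangle\mathbf 1$. All updates are simultaneous. We call a game *normalized* if
$$\|r_i(x)\|_\infty\le1,\qquad \|r_i(x)-r_i(x')\|_\infty\le\sum_j\|x_j-x_j'\|_1. \tag{1}$$
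Every finite game with payoffs in $[0,1]$ is normalized, because each coordinate of $r_i$ is multilinear with values in $[-1,1]$. As in [1], we also allow smooth games, whose utility vectors are bounded and Lipschitz. They are normalized after rescaling. The *social regret* is $\sum_i\mathrm{Reg}_i^T$.

A matrix game is $\max_{x_1}\min_{x_2}\langle x_1,Ax_2\rangle$. Its duality gap at $(x_1,x_2)$ is $\max_k(Ax_2)_k-\min_l(A^\top x_1)_l$. The gap of the average iterate equals the social regret divided by $T$.

**Predictive RM⁺.** Given a state $w^{t-1}$ and a prediction $m^t$, the learner computes
$$z^t=[w^{t-1}+m^t]^+,\qquad x^t=g(z^t),\qquad \hat w^t=[w^{t-1}+r^t]^+. \tag{2}$$
PRM⁺ uses $w^0=m^1=0$, $w^t=\hat w^t$ and $m^{t+1}=r^t$. Note that $\langle r^t,z^t\rangle=0$.

**Stable Predictive RM⁺.** This algorithm [1, Algorithm 1] has a step size $\eta$ and a threshold $R_0$. Its strategies depend only on $\rho=R_0/\eta$, and it can be written as follows. Start from $w^0=\rho\mathbf 1$ and $m^1=0$, and follow (2). If $\hat w^t\le\rho\mathbf 1$, *restart* by setting $w^t=\rho\mathbf 1$ and $m^{t+1}=0$. Otherwise proceed as in PRM⁺.

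**Other decision sets.** Let $\mathcal X$ be a compact convex subset of a hyperplane $\{\langle a,x\rangle=1\}$, and let $\mathcal K$ be the cone it generates. In the definition of PRM⁺, replace $\mathbf 1$ by $a$, replace $[\cdot]^+$ by the projection onto $\mathcal K$, and let $g(z)=z/\langle a,z\rangle$, with $g(0)\in\mathcal X$ arbitrary. We call the result *conic PRM⁺*. It is a predictive form of the conic Blackwell algorithm [10], and on sequence-form strategy sets it is the algorithm PTB⁺ of [9]. Let $\Omega=\max_{x\in\mathcal X}\|x\|$.

The next two lemmas are versions of known estimates [1, 2, 5]. Appendix A proves them.

**Lemma 2.1.** *On the simplex, $\|g(z)-g(z')\|_1\le2\|z-z'\|_1/\|z\|_1$ for $z\ne0$. For every $\mathcal X$ there is a constant $\kappa$ such that*
$$\|g(z)-g(z')\|_1\le\kappa\|z-z'\|/\|z\|\qquad(z,z'\in\mathcal K,\ z\ne0).$$
*For the simplex one can take $\kappa=2\sqrt d$.*

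**Lemma 2.2.** *Let $e_t=\|r^t-m^t\|$. All the algorithms above satisfy:*

- *(a) $\|\hat w^t-z^t\|\le e_t$;*
- *(b) $\|\hat w^t\|^2-\|w^{t-1}\|^2\le e_t^2-\|z^t-w^{t-1}\|^2$;*
- *(c) $\|\hat w^t\|\ge\|w^{t-1}\|+\langle w^{t-1},r^t\rangle/\|w^{t-1}\|$ when $w^{t-1}\neq0$;*
- *(d) $\mathrm{Reg}^T\le\max_{x\in\mathcal X}\langle w^T-w^0,x\rangle$.*

## 3 An RVU Bound for Unmodified Predictive RM⁺

An RVU bound [4] controls the regret by the prediction errors minus a multiple of the learner's movement, both summed over the whole run. PRM⁺ satisfies such a bound if the whole run is replaced by its worst suffix.

**Theorem 3.1.** *Suppose $\|r^t\|\le G$ for all $t$, where $G>0$. For every $T$ and every $\lambda\ge0$, conic PRM⁺ satisfies*
$$\mathrm{Reg}^T\le\Omega\left(32G^2+16\kappa^2\lambda^2+2\max_{1\le\tau\le T}\sum_{t=\tau+1}^T\Big(\|r^t-r^{t-1}\|^2-\lambda^2\|x^t-x^{t-1}\|_1^2\Big)\right)^{1/2}.$$

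The proof is in Appendix B. Everything before the last time the regret vector was short can be discarded, since the regret was small at that time. Afterwards the vector is long, and a long vector cannot turn without a large negative term in Lemma 2.2(b).

The parameter $\lambda$ appears only in the analysis. Any prediction error bounded by a multiple of the learner's own movement therefore costs only a constant, and the learner need not know the multiple.

**Corollary 3.2.** *Suppose $u^t=U(x^t)$, where $U$ is Hölder continuous on $\mathcal X$ with exponent $\nu\in(0,1]$. Then conic PRM⁺ has regret $O(T^{(1-\nu)/2})$. In particular, its regret is bounded when $U$ is Lipschitz.*

No monotonicity of $U$ is required.

## 4 Symmetric Games and Symmetrization

**Symmetric games.** We call a game *symmetric* if, for any two players, some relabeling of players and actions preserves the game and sends the first player to the second. This includes symmetric games in the usual sense. In such a game all players move by the same amount in each round, so Theorem 3.1 applies to each of them.

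**Theorem 4.1.** *If all players of a normalized symmetric game use PRM⁺, then $\mathrm{Reg}_i^T\le9nd$ for every $i$ and $T$.*

**Theorem 4.2.** *For every $d=8m+1$ with $m\ge1$, there is a normalized symmetric two-player game with $d$ actions in which PRM⁺ reaches regret at least $cd$.*

The game in Theorem 4.2 has Lipschitz utility vectors and is not bilinear.

**Matrix games.** Theorem 4.1 suggests modifying the game and leaving the algorithm alone. Given a nonconstant $A\in\mathbb R^{d_1\times d_2}$, rescale it affinely so that its smallest entry is $1$ and its largest is $2$. Form the Gale–Kuhn–Tucker matrix [11]
$$S=\begin{pmatrix}0&A&-\mathbf 1\\-A^\top&0&\mathbf 1\\ \mathbf 1^\top&-\mathbf 1^\top&0\end{pmatrix}.$$
Run one copy of PRM⁺ on $\Delta^{d_1+d_2+1}$, giving it the utility vector $Sp^t$ when it plays $p^t$. Output the first two blocks of the average iterate, each normalized by $g$. An iteration needs one product with $A$, one with $A^\top$, and linear additional work.

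**Theorem 4.3.** *After $T$ iterations, the output has duality gap at most*
$$C\,\frac{(d_1+d_2)\,(\max_{k,l}A_{kl}-\min_{k,l}A_{kl})}{T}$$
*in the original game.*

For comparison, Extragradient RM⁺ with a tuned step size has the bound $O(d\|A\|_{\rm op}/T)$ [1]. Theorem 4.3 needs no step size and does not involve the first nonzero regret. The three theorems are proved in Appendix C.

**Extensive-form and convex games.** Let $f$ be a smooth concave-convex function on a product $\mathcal X_1\times\mathcal X_2$ of compact convex sets. Apply Corollary 3.2 with
$$\mathcal X=\{1\}\times\mathcal X_1\times\mathcal X_2,\qquad U=(0,\nabla_1f,-\nabla_2f).$$
The gap of the average iterate is at most $\mathrm{Reg}^T/T=O(1/T)$. For a zero-sum extensive-form game, $\mathcal X$ is the sequence-form strategy set of the game in which a public coin first assigns the seats. Unmodified PTB⁺ therefore converges at rate $O(1/T)$ on that game. This argument does not cover counterfactual regret minimization, which keeps a separate vector at each information set.

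## 5 Asymmetric Games

Without symmetry, the players might conceivably take turns being unstable and inflate one another's regret. The next theorem limits this possibility.

**Theorem 5.1.** *If all players of a normalized game use PRM⁺, then for every $T$,*
$$\min_i\mathrm{Reg}_i^T\le12nd\sqrt{1+\log T}.$$
*In a matrix game with entries in $[0,1]$, one has $\min_i\mathrm{Reg}_i^T\le Cd$.*

The second statement rests on the following lemma. The usual RVU argument controls the sum of the two squared norms, whereas the lemma controls each norm separately.

**Lemma 5.2.** *There is an absolute constant $C_0\ge2$ with the following property. Let $A$ have entries in $[0,1]$ and let $\rho\ge C_0d$. Suppose that both players use PRM⁺, or that both use Stable PRM⁺ with parameter $\rho$. Suppose that in rounds $\tau,\dots,T$ player 1 does not restart and $\|\hat w_i^t\|_1\ge\rho/2$ for $i=1,2$. Then*
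$$\|w_1^T\|^2\le\|w_1^{\tau-1}\|^2+C_0d.$$
*The same holds with the players exchanged.*

The idea is that one player's updates raise the payoff and the other's lower it. The payoff is bounded, so the two effects nearly balance on every interval. The opponent can thus move a great deal only if the player also moves, and the player's movement pays for the resulting prediction errors. The proofs are in Appendices D and E.

## 6 The Cost of Restarting

**Zero-sum games.** Lemma 5.2 allows the opponent to restart any number of times. This gives a horizon-independent guarantee for Stable PRM⁺.

**Theorem 6.1.** *Let $A$ have entries in $[0,1]$. If both players use Stable PRM⁺ with $R_0=1$ and $\eta\le1/(C_0d)$, then*
$$\mathrm{Reg}_i^T\le\sqrt{d_i}/\eta\qquad\text{for all }T.$$
*For $\eta=1/(C_0d)$, the average iterate has duality gap $O(d^{3/2}/T)$.*

**General games.** In [1], asynchronous restarts are identified as an obstacle to proving constant social regret. The obstacle cannot be removed.

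**Theorem 6.2.** *Let $R_0=1$ and $\eta\in(0,1]$, and let all players use Stable PRM⁺.*

1. *In every normalized game, $\mathrm{Reg}_i^T=O(1/\eta+\eta\sqrt T)$, with a constant depending only on $n$ and $d$.*
2. *There is a normalized game with eight players and at most four actions each in which, for every $T$, all regrets are nonnegative and*
$$\sum_i\mathrm{Reg}_i^T\ge c\min\{T,\ 1/\eta+\eta\sqrt T\}.$$

With the best $\eta\in(0,1]$, the worst-case individual and social regrets are thus both $\Theta(T^{1/4})$. With a fixed $\eta$ they are $\Theta(\sqrt T)$. This separates restarting from the other repair in [1], which has constant social regret.

Part 1 is the bound of [1, Theorem 4.1]. The proof there treats every change of strategy as $O(\eta)$, which can fail when another player restarts. Appendix F supplies the missing step.

The game in part 2 depends on $\eta$ and is not multilinear. Three groups of players follow the same periodic orbit and restart in consecutive rounds. A bystander who compares the groups sees a pair of opposite spikes once per period, and the period is $O(\eta^{-2})$.

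## 7 Conclusion

PRM⁺ pays only a constant for disturbances that are bounded by its own movement. This gives constant regret in symmetric games and an $O(1/T)$ method for matrix games that leaves the update rule untouched. A balance between the players' movements makes restarts harmless in two-player zero-sum games, although they are costly in general.

Three questions remain. Can the logarithm in Theorem 5.1 be removed? Do our lower bounds hold for multilinear utilities? Can a transformation of the game accelerate unmodified predictive CFR⁺?

## A Proof of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* We have $z'=\langle a,z'\rangle g(z')$, including when $z'=0$. Hence
$$g(z)-g(z')=\frac{z-z'-\langle a,z-z'\rangle g(z')}{\langle a,z\rangle}.$$
Take norms and use $\langle a,z\rangle\ge\|z\|/\Omega$. On the simplex, $\langle a,z\rangle=\|z\|_1$ and $\|g(z')\|_1=1$. ∎

*Proof of Lemma 2.2.* Drop the time indices and write $w=w^{t-1}$. Part (a) holds because projections are nonexpansive. Projection onto the cone $\mathcal K$ also gives
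$$\langle w+r-\hat w,\hat w\rangle=0,\qquad \langle\hat w,k\rangle\ge\langle w+r,k\rangle\quad(k\in\mathcal K).$$
Taking $k=w$ gives (c). Taking $k=x$ and summing gives (d), since a restart only increases coordinates.

For (b), the definition of $z$ gives $\langle m,\hat w-z\rangle\le\langle z-w,\hat w-z\rangle$. Since $\langle r,z\rangle=0$,
$$\begin{aligned}\|\hat w\|^2-\|w\|^2&=2\langle r,\hat w-z\rangle-\|\hat w-w\|^2\\&\le2e\|\hat w-z\|-\|\hat w-z\|^2-\|z-w\|^2\\&\le e^2-\|z-w\|^2.\qquad∎\end{aligned}$$

## B Proof of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Put $z^0=0$ and $E_t=\|w^t\|^2+\|w^t-z^t\|^2$. Lemma 2.2(a,b) gives
$$\begin{aligned}E_t-E_{t-1}&\le2e_t^2-\|z^t-w^{t-1}\|^2-\|w^{t-1}-z^{t-1}\|^2\\&\le2e_t^2-\tfrac12\|z^t-z^{t-1}\|^2.\end{aligned}\tag{3}$$
In particular, $E_t$ grows by at most $8G^2$ per round. Moreover,
$$E_t\le2\|z^t\|^2+3\|w^t-z^t\|^2\le2\|z^t\|^2+12G^2.$$
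So if $E_{t-1}\ge24G^2$, then $\|z^{t-1}\|^2\ge E_{t-1}/4$. In that case Lemma 2.1 turns (3) into
$$E_t-E_{t-1}\le2e_t^2-\frac{E_{t-1}}{8\kappa^2}\|x^t-x^{t-1}\|_1^2. \tag{4}$$

Let $M=\max\{24G^2,16\kappa^2\lambda^2\}$. Let $\tau$ be the last index in $\{1,\dots,T\}$ with $E_{\tau-1}<M$, which exists because $E_0=0$. Then $E_\tau\le M+8G^2$. For $\tau<t\le T$, (4) gives
$$E_t-E_{t-1}\le2\big(\|r^t-r^{t-1}\|^2-\lambda^2\|x^t-x^{t-1}\|_1^2\big).$$
Sum these inequalities and use $\mathrm{Reg}^T\le\Omega\sqrt{E_T}$. ∎

*Proof of Corollary 3.2.* The map $x\mapsto U(x)-\langle U(x),x\rangle a$ is bounded and $\nu$-Hölder from $\ell_1$ to $\ell_2$, say with constant $L$. If $\nu=1$, take $\lambda=L$. Otherwise each summand in Theorem 3.1 is at most
$$\sup_{s\ge0}(L^2s^{2\nu}-\lambda^2s^2)\le L^2(L/\lambda)^{2\nu/(1-\nu)},$$
and we take $\lambda=LT^{(1-\nu)/2}$. ∎

## C Proof of Theorems 4.1, 4.2 and 4.3

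*Proof of Theorem 4.1.* PRM⁺ is deterministic and commutes with relabelings. By induction, every symmetry of the game fixes every profile $x^t$. Hence $\|x_j^t-x_j^{t-1}\|_1$ does not depend on $j$, and (1) gives
$$\|r_i^t-r_i^{t-1}\|\le n\sqrt d\,\|x_i^t-x_i^{t-1}\|_1.$$
Apply Theorem 3.1 with $\Omega=1$, $G=\sqrt d$, $\kappa=2\sqrt d$ and $\lambda=n\sqrt d$. The regret is at most $\sqrt{32d+64n^2d^2}\le9nd$. ∎

Both of our lower bounds use McShane's theorem [19]: a bounded real Lipschitz function on a subset of a metric space extends to the whole space with the same bound and Lipschitz constant. We apply it to each coordinate.

*Proof of Theorem 4.2.* We prescribe a trajectory and then realize it in a game. There is one special action, and there are eight classes of $m$ actions each. Vectors are constant on classes, and we list their class values. Every $u^t$ will be orthogonal to $x^t$, so $r^t=u^t$.

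In rounds 1 and 2, give the special action utility $0$ and set
$$u^1=(0,1,2,3,4,3,-14,1),\qquad u^2=(1,1,1,1,-1,-1,-2,1).$$
The entries of $u^1$ sum to zero. Next, $z^2=2(0,1,2,3,4,3,0,1)$ is orthogonal to $u^2$, and $w^2=(1,2,3,4,3,2,0,2)$.

In rounds $3\le t\le m+2$, give the special action utility $1$ and class 8 utility $0$. Write the special coordinate of $z^t$ as $m\alpha_t$. Then $\alpha_3=0$, and $\alpha_t=(t-2)/m\le1$ for $t\ge4$. Class $k\le7$ is in phase $k+t-2$ modulo 7 and receives the utility in the table. The last two rows follow by induction.

| Phase | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $u^t$ | 1 | 1 | 1 | 1 | −1 | −1 | $-2-\alpha_t$ |
| $z^t$ | 0 | 2 | 3 | 4 | 5 | 2 | 1 |
| $w^t$ | 1 | 2 | 3 | 4 | 3 | 2 | 0 |

The induction is consistent, because
$$\langle u^t,z^t\rangle=m(2+3+4-5-2-2-\alpha_t)+m\alpha_t=0.$$
After $m+2$ rounds, the regret against the special action is $m$.

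We next check that $x^t\mapsto u^t$ is Lipschitz from $\ell_1$ to $\ell_\infty$ with an absolute constant. The special action always has probability at most $1/9$. Conditional on the other actions, the distribution over classes takes at most ten values, none depending on $m$. Rounds 1, 2 and 3 each have their own value, and later rounds have one value for each residue modulo 7.

Two rounds with different values have strategies at distance at least $c$, and all utilities are bounded by 14. Two distinct rounds with the same value have utilities at distance $|\alpha_t-\alpha_{t'}|$. In these rounds the special action has probability $\alpha/(19+\alpha)$, so $|\alpha_t-\alpha_{t'}|\le22\|x^t-x^{t'}\|_1$.

Extend the map to a bounded Lipschitz function $U$ on $\Delta^d$, and set $u_1=U(x_2)$ and $u_2=U(x_1)$. Both players follow the prescribed trajectory. Multiplying $U$ by a small absolute constant normalizes the game and leaves the strategies unchanged. ∎

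*Proof of Theorem 4.3.* It suffices to treat $A$ with entries in $[1,2]$. The run is self-play in the symmetric game $S$, whose entries lie in $[-2,2]$. Since $\langle p,Sp\rangle=0$, Theorem 4.1 shows that the average iterate $\bar p=(x,y,\sigma)$ satisfies $S\bar p\le\epsilon\mathbf 1$, where $\epsilon=72(d_1+d_2+1)/T$. Explicitly,
$$Ay\le(\sigma+\epsilon)\mathbf 1,\qquad A^\top x\ge(\sigma-\epsilon)\mathbf 1,\qquad\|x\|_1\le\|y\|_1+\epsilon.$$
We show that the gap is at most $36\epsilon$. The gap never exceeds 1, so assume $\epsilon\le1/36$.

The first and third inequalities give $\|y\|_1\le\sigma+\epsilon$ and $\|x\|_1\le\sigma+2\epsilon$. Hence $\sigma\ge1/3-\epsilon$. The second gives $\|x\|_1\ge1/6-\epsilon$, and so $\|y\|_1\ge1/6-2\epsilon\ge1/9$.

Let $v_+=\max_k(Ag(y))_k$ and $v_-=\min_l(A^\top g(x))_l\le2$. Then
$$v_+\|y\|_1\le\sigma+\epsilon\le v_-\|x\|_1+2\epsilon\le v_-\|y\|_1+4\epsilon.$$
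Therefore $v_+-v_-\le36\epsilon$. ∎

## D Proof of Lemma 5.2

Let $\varepsilon=d/\rho\le1/C_0$. The constants $C$ below do not depend on $C_0$. Define
$$v_i^t=\hat w_i^t-w_i^{t-1},\qquad s_i^t=\|\hat w_i^t\|_1,\qquad p_t=\sum_{i=1}^2\frac{\|v_i^t\|^2}{s_i^t}.$$
Let $y^t=(g(w_1^t),g(w_2^t))$, and define $\hat y^t$ in the same way from $\hat w^t$. The jump $j_t=\|y^t-\hat y^t\|_1$ is zero unless player 2 restarts. In rounds $\tau,\dots,T$ we have $\|v_i^t\|^2\le d$, $p_t\le4\varepsilon$ and $j_t\le2$. Set
$$P=\sum_{t=\tau}^Tp_t,\qquad J=\sum_{t=\tau}^Tj_t,\qquad Q=\sum_{t=\tau}^T\|v_1^t\|^2.$$
All other sums run over $\tau+2\le t\le T$.

We use one property of the update repeatedly.

**(∗)** Suppose a player does not restart in round $t-1$. On coordinates where $w^{t-1}>0$, we have $r^{t-1}=v^{t-1}$. On the other coordinates $r^{t-1}\le0$, so $z^t=0$. In particular, $\|z^t-w^{t-1}\|\le\|v^{t-1}\|$. If the player does restart, then $z^t=w^{t-1}$.

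**Step 1: prediction errors.** By Lemma 2.1, (∗) and $s_i^t\ge\rho/2$, for $\tau<t\le T$,
$$\|\hat y^t-y^{t-1}\|_1^2\le C\varepsilon p_t,\qquad\|x^t-y^{t-1}\|_1^2\le C\varepsilon p_{t-1}. \tag{5}$$
Let $\delta_t=\max_i\|r_i^t-r_i^{t-1}\|$. Apply (1) along the path $x^{t-1},y^{t-2},\hat y^{t-1},y^{t-1},x^t$. For $t\ge\tau+2$ this gives
$$\delta_t^2\le Cd(\varepsilon p_{t-2}+\varepsilon p_{t-1}+j_{t-1}). \tag{6}$$

**Step 2: restarts.** In this step all vectors belong to player 2. At a restart, $0\le\hat w^t\le\rho\mathbf 1$. Hence
$$\|w^t\|-\|\hat w^t\|\ge\frac{\rho^2d_2-\|\hat w^t\|^2}{2\rho\sqrt{d_2}}\ge\frac{\|\rho\mathbf 1-\hat w^t\|_1}{2\sqrt{d_2}}\ge\frac{\rho\sqrt{d_2}}4\,j_t, \tag{7}$$
where the last inequality is Lemma 2.1.

We now bound the norm lost in an ordinary update, for $t\ge\tau+2$. If there was no restart in round $t-1$, then (∗) gives
$$\langle w^{t-1},r^t\rangle=\langle w^{t-1}-z^t,r^t\rangle\ge-\|v^{t-1}\|(\|v^{t-1}\|+\delta_t).$$
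Combine this with Lemma 2.2(c), the bound $\|w^{t-1}\|\ge s_2^{t-1}/\sqrt{d_2}$, and (6) with $j_{t-1}=0$. We obtain
$$\|w^{t-1}\|-\|\hat w^t\|\le C\sqrt{d_2}\,(p_{t-1}+p_{t-2}). \tag{8}$$
If there was a restart in round $t-1$, then $\langle w^{t-1},r^t\rangle=0$, so (8) also holds.

The norm has the same value after every restart. Sum (7) and (8) between the first restart after round $\tau$ and the last restart, if these exist. At most two jumps are left out, so $J\le4+CP/\rho$. Using $1/\rho\le\varepsilon$ and (6),
$$J\le C(1+\varepsilon P),\qquad\sum_t\delta_t^2\le Cd(1+\varepsilon P). \tag{9}$$

**Step 3: the two movements balance.** Let $V(y)=\langle y_1,Ay_2\rangle\in[0,1]$. Since $\langle w_i^{t-1},r_i(y^{t-1})\rangle=0$, a unilateral move from $y_i^{t-1}$ to $\hat y_i^t$ gains player $i$ exactly $\langle v_i^t,r_i(y^{t-1})\rangle/s_i^t$. By (1) and (5), replacing $r_i(y^{t-1})$ with $r_i^t$ changes this quantity by at most
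$$\frac{\|v_i^t\|}{s_i^t}\sqrt{Cd\varepsilon p_{t-1}}\le C\varepsilon(p_t+p_{t-1}).$$
The bilinear cross term of the two moves is $O(\varepsilon p_t)$, and a restart changes $V$ by at most $j_t$. Therefore
$$V(y^t)-V(y^{t-1})=\frac{\langle v_1^t,r_1^t\rangle}{s_1^t}-\frac{\langle v_2^t,r_2^t\rangle}{s_2^t}+O(\varepsilon p_t+\varepsilon p_{t-1}+j_t).$$
Summing and using (9),
$$\sum_t\frac{\langle v_2^t,r_2^t\rangle}{s_2^t}\le\sum_t\frac{\langle v_1^t,r_1^t\rangle}{s_1^t}+C(1+\varepsilon P). \tag{10}$$

On each coordinate, either $v^t=r^t$ or $r^t<v^t\le0$. Thus $\langle v_2^t,r_2^t\rangle\ge\|v_2^t\|^2$. For player 1, a coordinate with $r^t<v^t<0$ has $w^{t-1}>0$. By (∗), on that coordinate
$$v^tr^t\le(r^t)^2\le2(v^{t-1})^2+2(r^t-r^{t-1})^2.$$
Hence $\langle v_1^t,r_1^t\rangle\le\|v_1^t\|^2+2\|v_1^{t-1}\|^2+2\delta_t^2$.

Insert these bounds into (10), using (9) and $s_1^t\ge\rho/2$. Player 1 contributes at most $2Q/\rho$ to $P$, and the first two rounds contribute at most $8\varepsilon$. It follows that $P\le C(1+\varepsilon P+Q/\rho)$. For $C_0$ large, we can absorb the term $C\varepsilon P$ and obtain
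$$P\le C(1+Q/\rho),\qquad\sum_t\delta_t^2\le C(d+\varepsilon^2Q). \tag{11}$$

**Step 4: the norm of player 1.** For $t\ge\tau+2$, Lemma 2.2(a) gives $\|z_1^t-w_1^{t-1}\|^2\ge\frac12\|v_1^t\|^2-\delta_t^2$. By Lemma 2.2(b),
$$\|w_1^t\|^2-\|w_1^{t-1}\|^2\le2\delta_t^2-\tfrac12\|v_1^t\|^2.$$
Rounds $\tau$ and $\tau+1$ each add at most $4d$ to the squared norm and at most $d$ to $Q$. By (11),
$$\|w_1^T\|^2-\|w_1^{\tau-1}\|^2\le Cd+(C\varepsilon^2-\tfrac12)Q.$$
This is at most $C_0d$ when $C_0$ is large. To exchange the players, replace $A$ by $\mathbf 1\mathbf 1^\top-A^\top$. ∎

## E Proof of Theorems 5.1 and 6.1

*Proof of Theorem 5.1.* Let $E_{i,t}$ be the potential of Appendix B for player $i$. Put $M=128n^2d^2$ and $D_t=\sum_j\|x_j^t-x_j^{t-1}\|_1^2$. By (1), $e_{i,t}^2\le ndD_t$ for $t\ge2$.

Let $\tau\in\{0,\dots,T\}$ be the last time at which some player $k$ has $E_{k,\tau}<M$. If $\tau=T$ we are done. Otherwise, for $\tau+2\le t\le T$, inequality (4) with $\kappa^2=4d$ gives
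$$\sum_i\log\frac{E_{i,t}}{E_{i,t-1}}\le\sum_i\frac{E_{i,t}-E_{i,t-1}}{E_{i,t-1}}\le\frac{2n^2d}{M}D_t-\frac{D_t}{32d}=-\frac{D_t}{64d}.$$
After time $\tau$, all potentials lie between $M$ and $8dT$. Hence $\sum_{t=\tau+2}^TD_t\le64nd\log T$. Applying (3) to player $k$,
$$E_{k,T}\le M+8d+128n^2d^2\log T\le144n^2d^2(1+\log T).$$

For a matrix game, put $\rho=C_0d$. Let $\tau-1\le T$ be the last time at which some player $k$ has $\|w_k^{\tau-1}\|_1<\rho/2$. Either $\tau-1=T$, or Lemma 5.2 applies. In both cases $\|w_k^T\|^2\le\rho^2/4+C_0d$. ∎

*Proof of Theorem 6.1.* Here $\rho=1/\eta\ge C_0d$. The restart rule ensures $\|w_i^t\|_\infty\ge\rho$, so $\|\hat w_i^t\|_1\ge\rho-1\ge\rho/2$ in every round. Apply Lemma 5.2 to the rounds after the last restart of player $i$, or to all rounds if it has not restarted. This gives
$$\|w_i^T\|\le\rho\sqrt{d_i}+\sqrt{C_0d}\le\rho\sqrt{d_i}+\rho.$$
By Lemma 2.2(d), $\mathrm{Reg}_i^T\le\|w_i^T\|_\infty-\rho\le\rho\sqrt{d_i}$. ∎

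## F Proof of Theorem 6.2

### F.1 Upper bound

In this subsection, constants may depend on $n$ and $d$. Let $\rho=1/\eta$, so that $\|w_i^t\|\ge\rho$ always. Since $\langle w^{t-1},r^t\rangle=\langle w^{t-1}-z^t,r^t\rangle\ge-d$, Lemma 2.2(c) shows that an update lowers a player's norm by at most $d/\rho$.

The norm is the same initially and after each restart. By (7), the sizes of a player's jumps up to time $T$ therefore sum to $O(T/\rho^2)$. Apart from these jumps, Lemma 2.1 shows that strategies move by $O(1/\rho)$ per round. Thus
$$\sum_{t=2}^T\|r_i^t-r_i^{t-1}\|^2=O(T/\rho^2).$$
Summing Lemma 2.2(b) from the last restart gives $\|w_i^T\|^2\le d\rho^2+d+O(T/\rho^2)$. This proves part 1.

### F.2 Lower bound

Multiply all state vectors by $\eta$, so that the threshold is $1$ and the increments are $\eta r^t$. For all sufficiently small $\eta$, we construct a game whose utility vectors have absolute bounds and Lipschitz constants.

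This suffices. Given $\eta\in(0,1]$, construct the game for step size $c_1\eta$ and multiply its utilities by $c_1$, where $c_1$ is a small absolute constant. The resulting game is normalized and produces the same strategies under step size $\eta$.

**An oscillator.** Write a vector $z\in\mathbb R^3$ as $\gamma\mathbf 1+\xi$ with $\xi\perp\mathbf 1$. Let $\xi^\perp$ be the rotation of $\xi$ by a right angle in the plane $\mathbf 1^\perp$. Put $\theta=1/10$ and $b=(1,-1,0)/\sqrt2$, and define
$$f(\xi)=\eta b+(2\theta-\|\xi\|)\xi+[\|\xi\|-\theta]^+\xi^\perp,\qquad F(z)=f(\xi)-\frac{\langle f(\xi),\xi\rangle}{3\gamma}\mathbf 1.$$
The set $Z=\{1/2\le\gamma\le2,\ \|\xi\|\le4\theta\}$ lies in the open positive orthant. On $Z$, the field $F$ is bounded and Lipschitz with absolute constants. It satisfies $\langle F(z),z\rangle=0$ and $F(\mathbf 1)=\eta b$.

**Lemma F.1.** *Run Stable PRM⁺ with $r^t=F(z^t)$. For small $\eta$, the first restart occurs in a round $N$ with $4\le N\le C\eta^{-2}$. Up to that round, $z^t\in Z$ and $\|z^t-z^{t-1}\|=O(\eta)$. Moreover, $\|z^N-\mathbf 1\|\ge\theta/3$.*

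*Proof.* While the iterates lie in $Z$, there is no truncation and all steps are $O(\eta)$. The bounds below keep them in $Z$ by induction.

First consider the rounds with $\|\xi(w^{t-1})\|<\theta/2$. In these rounds $\xi(z^t)$ is a nonnegative multiple of $b$, of norm at most $\theta$. Hence $\xi(w)$ advances along $b$ by at least $\eta^2$ per round. Meanwhile $\gamma(w)$ decreases, by at most $\theta$ times that advance. The first coordinate of $w$ is therefore at least $1+(1/\sqrt2-\theta)\|\xi(w)\|>1$. This phase contains no restart and lasts $O(\eta^{-2})$ rounds.

Afterwards, $\hat w^t=w^{t-1}+\eta F(w^{t-1})+O(\eta^2)$. So $\|\xi(w)\|^2$ changes by
$$2\eta(2\theta-\|\xi\|)\|\xi\|^2+O(\eta^2).$$
For small $\eta$, this is positive when $\|\xi\|\in[\theta/2,\theta]$ and negative when $\|\xi\|\in[5\theta/2,3\theta]$. Thus $\|\xi(w)\|$ stays in $[\theta/2,3\theta]$ until a restart.

In this second phase, $\|F(z^t)\|\ge\theta\|\xi(z^t)\|/\sqrt2-\eta\ge c$. Using $\langle r^t,z^t\rangle=0$ and $\|r^t-r^{t-1}\|=O(\eta)$,
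$$\|\hat w^t\|^2-\|w^{t-1}\|^2=\eta^2\big(\|r^t-r^{t-1}\|^2-\|r^{t-1}\|^2\big)\le-c\eta^2.$$
The squared norm starts this phase at most $3+\theta^2$, so $\gamma(w)\le1.1$ throughout. Before a restart, some coordinate exceeds 1, so $\gamma(w)\ge1-3\theta$ and $\|w\|>1$. A restart must therefore occur within $O(\eta^{-2})$ rounds. At that time $\|\xi(z^N)\|\ge\theta/2-O(\eta)\ge\theta/3$. Since steps are $O(\eta)$, we also have $N\ge4$. ∎

A restart restores the initial state, so the oscillator has period $N$.

**The timer.** One player has two actions and the constant utility vector $(1,0)$. The first coordinate of its state exceeds 1 after round 1 and never decreases, so it never restarts. Its strategy moves by $O(\eta)$ per round, and hence its regret is at least $c\min\{T,1/\eta\}$.

Let $\sigma_t$ be the probability of its first action minus $1/2$. Direct calculation gives $\sigma_1=0$, $\sigma_2=\eta/2$ and $\sigma_3=3\eta/4+O(\eta^2)$. Both state coordinates are monotone, so for $t\ge4$ we have $\sigma_t\ge g(w^3)_1-1/2=3\eta/4+O(\eta^2)$. For $k=0,1,2$, there is therefore an $O(1/\eta)$-Lipschitz function $\chi_k$ with values in $[0,1]$ such that $\chi_k(\sigma_t)=1$ for $t\le k$ and $\chi_k(\sigma_t)=0$ for $t>k$.

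**Three delayed pairs.** For each $k=0,1,2$, introduce two players with actions $0,1,2,3$. If a player's partner plays $g(1,z)$ with $z\in Z$, give the player the utility vector
$$\big(0,\ F(z)-\chi_k(\sigma)\,\eta b\big),$$
where $\sigma$ is read from the timer's strategy. The map $z\mapsto g(1,z)$ is bi-Lipschitz on $Z$, and the factor $\eta$ cancels the Lipschitz constant of $\chi_k$. This utility vector therefore extends to all profiles with absolute bounds and Lipschitz constants.

Partners have identical states. In the first $k$ rounds their utility vector is zero, so they remain in the initial state. Afterwards their expected utility is zero because $F(z)\perp z$. The state coordinate of action 0 thus stays equal to 1 and does not affect the restart test. Pair $k$ follows the oscillator with a delay of exactly $k$ rounds. Each of these six players has regret zero against action 0, so its regret is nonnegative.

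**The bystander.** By Lemma F.1, consecutive oscillator strategies differ by $O(\eta)$, except across a restart, where they differ by at least an absolute constant. Choose a Lipschitz function $\phi$ of the distance between two strategies that equals 0 in the first case and 1 in the second. Let $x_{(k)}$ be the strategy of a fixed member of pair $k$. The eighth player has two actions and the utility vector
$$\big(\phi(x_{(0)},x_{(1)})-\phi(x_{(1)},x_{(2)}),\ 0\big).$$
For each $l\ge1$, it receives $(1,0)$ in round $lN+1$ and $(-1,0)$ in round $lN+2$. We call these two rounds block $l$. In all other rounds it receives zero and its state does not change.

Let $w$ be its state before a block. The prediction is zero, so it first plays $x=g(w)$. With $h=\eta(x_2,-x_1)$, its next state is $w'=[w+h]^+$. It then plays $x'=g(z')$, where $z'=[w+2h]^+$, and receives the increment $h'=\eta(-x_2',x_1')$.

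We have $\langle w,h\rangle=0$. Also $\langle w',h'\rangle\ge0$, because $z_1'\ge w_1'$ and $z_2'\le w_2'$. By Lemma 2.2(c), the norm never decreases. It exceeds $\sqrt2$ after the first spike, so the bystander never restarts from then on.

We claim that $w_2\ge\eta/2$ before every block. This holds initially. If $x_1'\ge1/2$, the increment $h'$ adds at least $\eta/2$ to the second coordinate. If $x_1'<1/2$, then $w_2'\ge z_2'>z_1'\ge w_1'$, so $w_2'\ge1$, and $h'$ does not decrease it. This proves the claim.

The regret against action 1 accumulated in a block is
$$x_1'-x_1=\frac{2\eta x_2^2+x_1\min\{2\eta x_1,w_2\}}{\|z'\|_1}\ge\frac{\eta}{4\|z'\|_1}.$$
By Lemma 2.2(b), $\|z'\|_1\le C\sqrt{1+\eta^2l}$ in block $l$. An unfinished block contributes $1-x_1\ge0$. The bystander's regret is therefore always nonnegative, and after $K$ complete blocks it is at least
$$\frac{c\,\eta K}{\sqrt{1+\eta^2K}}.$$

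If $T\ge C\eta^{-4}$ for a large enough $C$, then $K=\lfloor(T-2)/N\rfloor\ge c\eta^2T\ge\eta^{-2}$. The bystander's regret is then at least $c\eta\sqrt T$, and the timer's is at least $c/\eta$. For smaller $T$ we have $\eta\sqrt T=O(1/\eta)$, so the timer alone gives the bound. This proves part 2. ∎
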